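# On Equilibrium Service Differentiation in Competitive Congested Network Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet Service Provider (ISP) can differentiate its service by splitting its capacity into separately priced classes and letting congestion determine their qualities. The optimal scheme of a monopolist is known. Analyses of competition have been confined to one or two classes per ISP, and the best known of them concludes that differentiation does not survive. We study the one-shot game in which each of $n$ ISPs may offer arbitrarily many flat-rate classes. We assume capacity sharing with diminishing returns, with quality strictly decreasing and convex in the load. For ISPs with equal capacities or equal convex capacity costs, and any smooth positive density of user values, we prove that there is a pure Nash equilibrium in which every ISP offers a whole interval of qualities. It is given by the monopoly formula with a correction to the virtual valuation. Under a common constant unit cost of capacity, every pure equilibrium is symmetric. If an elasticity bound also holds, the equilibrium is unique and entry harms no user. For unequal fixed capacities we leave existence open, but prove that no pure equilibrium has finitely many classes.

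## I. Introduction

Internet users differ widely in what they will pay for quality. *Paris Metro Pricing* (PMP) [2] serves them without any quality guarantee. The ISP partitions its capacity and posts a price for each part, and the expensive parts become better because fewer users join them. Zou, Ma, Wang and Xu [1] derived the best such scheme for a monopolist. Under scarce capacity it consists of a continuum of classes, and it always excludes the users with low values.

Many ISPs have competitors, which raises a basic question: what is an ISP's optimal service differentiation when its rivals also differentiate optimally? Gibbens, Mason and Steinberg [3] found that two ISPs, each allowed at most two classes, both offer just one. Chau, Wang and Chiu [4] gave numerical evidence for the opposite conclusion in a related model. With unrestricted menus it has not been known, to our knowledge, whether a pure equilibrium exists.

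The difficulty is that a competing ISP does not choose its own qualities. Changing one class moves users among all the classes of all the ISPs. Profit is therefore an implicit function of an infinite-dimensional strategy, with no evident concavity, and first-order conditions cannot certify an equilibrium.

We show that the gain from *any* deviation from a symmetric profile is at most the gain of a fictitious monopolist who gives some weight to each user's surplus. That monopolist's problem is concave, so a fixed point of the weights is a Nash equilibrium. All our findings assume the capacity-sharing technology of Assumption 1, and those that assert existence also assume that quality is convex in the load.

- For ISPs with equal capacities or equal convex costs, a pure equilibrium exists in which each offers a full interval of qualities. No monotonicity of the virtual valuation is needed (Theorem 1). Without convexity in the load, existence can fail (Corollary 1).
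- Under a common constant unit cost, every pure equilibrium is symmetric, so the ISPs never divide the quality range among themselves. Under an elasticity bound the equilibrium is unique, and entry harms no user (Theorem 2, Corollary 2).
- For arbitrary fixed capacities, any pure equilibrium has infinitely many classes. Its welfare loss is at most the largest capacity share times the highest price (Theorem 3).
- Suppose quality $z$ needs capacity $z^k$ per user. The equilibrium of Theorem 1 then attains at least a fraction $1-k^2/n$ of the optimal welfare. With uniform values and $(1-1/n)k>2$, it serves every user with a positive value (Corollaries 3 and 4).

Section II reviews related work and Section III defines the game. Section IV solves it, Section V studies how the solution depends on the number of ISPs, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

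Mussa and Rosen [5] solved the quality differentiation problem of a monopolist, and Myerson [6] developed virtual valuations and their ironing. Champsaur and Rochet [10] studied duopolists who commit to quality ranges, and Johnson and Myatt [11] studied quantity competition in product lines. In these models a seller controls the quality of its product. Biais, Martimort and Rochet [12] studied competition in price schedules in financial markets, where Back and Baruch [13] showed that a solution of the first-order conditions need not be an equilibrium.

Price competition with congestion was analyzed by Acemoglu and Ozdaglar [7]. Johari, Weintraub and Van Roy [8] and Harks and Schedel [9] proved existence and uniqueness results when firms choose capacities and prices simultaneously, which is also our timing. They allow asymmetric firms, but each firm sells one class and all users are equally sensitive to congestion.

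The closest works are [1], [3] and [4]. We use the user and capacity model of [1], and recover its formula when $n=1$. Our results do not contradict the theorem of [3]. There, users cannot opt out, and the ISPs commit to their numbers of classes before they set prices.

We borrow three ideas. Assigning to each price the quality needed to attract a user is the market-utility approach of directed search, as in [14]. Representing an oligopoly as the maximizer of a weighted sum of profit and consumer surplus is familiar for Cournot markets [15]. Lemma 2 is an analogue of a sensitivity bound for Wardrop equilibria [16].

## III. Model

### A. ISP and User Model

There are $n$ ISPs and a unit mass of users. A user's value $\theta\in[0,1]$ has distribution $F$, whose density $f$ is continuously differentiable and positive on $[0,1]$. She obtains $\theta z-p$ from a class with quality $z$ and price $p$, and zero from opting out. Her virtual valuation is $G(\theta)=\theta-(1-F(\theta))/f(\theta)$.

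A strategy of ISP $i$ is a finite measure $m_i$ on $(0,\infty)$, where $m_i(A)$ is the capacity it offers at prices in $A$. A finite menu is a measure with finite support. We write $|m_i|$ for the total mass and $m=\sum_i m_i$.

### B. Network Congestion and User Equilibrium

A class has quality $z$ when its capacity per user is $W(z)$.

**Assumption 1.** For some $\bar z\in(0,\infty]$, the function $W:[0,\bar z)\to[0,\infty)$ is continuously differentiable, increasing and strictly convex. Moreover, $W(0)=0$, $W(z)/z\to\infty$ as $z\to\bar z$, and the elasticity $zW'(z)/W(z)$ is bounded near $0$.

In the notation of [1], $z=v(q)$ and $W=w\circ v^{-1}$, and strict convexity is their assumption of a decreasing virtual capacity. We work in their case $w(0)=+\infty$, in which users always perceive congestion, and we also allow unbounded quality. Let $\varphi$ be the inverse of $W'$, extended by zero on $(-\infty,W'(0)]$.

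The *load* of a class is its number of users per unit of capacity, $L(z)=1/W(z)$. We set $L=0$ on $[\bar z,\infty)$.

**Assumption 2.** $L$ is convex. Equivalently, quality is a convex function of the load.

Both assumptions hold for $W(z)=z^k$ with $k>1$ and for $W(z)=e^z-1$, which correspond to power and logarithmic utilities of bandwidth. They also hold for $W(z)=z/(1-z)$. **Assumption 1 is in force throughout. Assumption 2 is used only where stated.**

An *allocation* is a nondecreasing function $z:(0,1)\to[0,\bar z)$ with $\int W(z)\,dF<\infty$, identified up to null sets. We call it *continuous* if it extends to a continuous map $[0,1]\to[0,\bar z)$. It determines the indirect utility, the payment and the *quality schedule*:
$$V(\theta)=\int_0^\theta z(s)\,ds,\qquad P(\theta)=\theta z(\theta)-V(\theta),\qquad Z(p)=\min_{0<\theta\le1}\frac{V(\theta)+p}{\theta}.\tag{1}$$
Thus $Z(p)$ is the least quality at which a class priced at $p>0$ attracts some user. Users join the class until its quality falls to $Z(p)$, and it stays empty if $Z(p)\ge\bar z$. Let $\nu$ be the distribution of $P$ restricted to $(0,\infty)$, and let $\bar p=\sup P$.

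**Definition 1.** An allocation is a *user equilibrium* for $m$ if $\nu(dp)=L(Z(p))\,m(dp)$, and $z=0$ almost everywhere on $\{P=0\}$.

For finite menus this is the usual Wardrop condition.

**Lemma 1.** Every $m$ has a unique user equilibrium. If $m^k\to m$ weakly on $(0,\infty)$, the quality schedules converge locally uniformly.

**Lemma 2.** If $m\le\hat m$, then $Z\le\hat Z$ and
$$\int\big(L(Z)-L(\hat Z)\big)\,dm\le\int L(\hat Z)\,d(\hat m-m).$$

Lemma 2 says that new capacity lowers every load, and that the existing capacity loses no more users than the new capacity gains.

### C. Profit Maximization Game

The ISPs choose their strategies simultaneously. ISP $i$ earns the revenue $R_i=\int pL(Z(p))\,m_i(dp)$ and pays $S(|m_i|)$. As in [1], there are two scenarios.

- (Fixed Capacity) $S=0$ on $[0,C_M]$ and $S=\infty$ beyond, where $C_M>0$.
- (Variable Capacity) $S$ is finite, convex, nondecreasing and not identically zero, with $S(0)=0$. We require $S'(0)W'(0)<1$, since otherwise no user is worth serving.

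The ISPs have the same $S$ except in Theorem 3. An *equilibrium* is a pure Nash equilibrium of this game. *Welfare* is $\int\theta z\,dF-\sum_iS(|m_i|)$. Its optimum is taken over all assignments of qualities and all capacities that support them.

## IV. Equilibrium Framework

Subsection A bounds the gain from a deviation. Subsection B uses the bound to construct an equilibrium, and Subsection C describes all equilibria. We write $a=1-1/n$ for the joint share of an ISP's rivals in a symmetric profile.

### A. Weighted Monopoly Problem

Given a continuous allocation $z$, define the bounded *weight*
$$\omega(\theta)=a\,\frac{P(\theta)\,W'(z(\theta))}{\theta\,W(z(\theta))}\ \text{ if }z(\theta)>0,\qquad\omega(\theta)=0\ \text{ otherwise}.\tag{2}$$
For a shadow price $\mu>0$, consider a monopolist who chooses an allocation $\hat z$ to maximize
$$\Phi(\hat z)=\int\big[\hat P-\mu W(\hat z)+\omega\hat V\big]dF=\int\big[G_\omega\hat z-\mu W(\hat z)\big]dF.\tag{3}$$
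The second form follows from Fubini's theorem, with the *competitive virtual valuation*
$$G_\omega(\theta)=G(\theta)+\frac1{f(\theta)}\int_\theta^1\omega\,dF.$$

If $z(0)=0$, then $z$ is the user equilibrium for $m=W(Z)\,\nu$. We call $m_1=\dots=m_n=m/n$ the *equal-share profile* of $z$.

**Lemma 3.** Let Assumption 2 hold, and let $z$ be continuous with $z(0)=0$. Suppose ISP $i$ deviates from the equal-share profile to any $\hat m_i$, which results in the allocation $\hat z$. Then
$$\big(\hat R_i-\mu|\hat m_i|\big)-\big(R_i-\mu|m_i|\big)\le\Phi(\hat z)-\Phi(z).$$

Lemma 3 is the key step. An ISP earns the industry's revenue less that of its rivals. It can reduce the rivals' revenue only by making their users better off, and $\omega(\theta)$ bounds the rate at which this works for type $\theta$. The bound holds for deviations of every size.

### B. Equilibrium Solution

A bar over a function denotes ironing with respect to $F$ [6]. Ironing leaves nondecreasing functions unchanged.

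**Theorem 1.** Let Assumption 2 hold. For every $n\ge1$ and in either scenario, there are a continuous allocation $z$ and a shadow price $\mu>0$ that satisfy the following equations.

*a)* The user choice equation:
$$z(\theta)=\varphi\big(\overline{G_\omega}(\theta)/\mu\big).$$

*b)* The weight equation (2).

*c)* The capacity equation:
$$\mu\in\partial S\Big(\frac1n\int W(z)\,dF\Big).$$
In the fixed capacity scenario this reads $\int W(z)\,dF=nC_M$.

Every such solution has $z(0)=0$, and its equal-share profile is an equilibrium. In this equilibrium each ISP offers all qualities in $(0,\varphi(1/\mu)]$, and every served user satisfies
$$\overline G(\theta)\le\mu W'(z(\theta))\le\theta.$$

For $n=1$ the weight vanishes, and we obtain the formula of [1, Theorems 1 and 2]. The whole effect of competition is thus the integral term in $G_\omega$. At the equilibrium shadow price, each user's quality lies between the monopoly level and the efficient level.

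### C. Characteristics of All Equilibria

One might expect further equilibria in which one ISP serves the high end and another the low end. A common constant unit cost rules them out.

**Theorem 2.** Let $S(x)=\mu x$, where $\mu>0$ and $\mu W'(0)<1$.

*a)* Every equilibrium is the equal-share profile of a continuous allocation with $z(0)=0$ and $z(1)=\varphi(1/\mu)$.

*b)* Let $K=\sup\{zW'(z)/W(z):0<z\le\varphi(1/\mu)\}$, and suppose that
$$aK<2+\min\{0,\ \theta f'(\theta)/f(\theta)\}\quad\text{for all }\theta\in[0,1].\tag{4}$$
Then there is at most one equilibrium, and exactly one under Assumption 2. Its allocation is strictly increasing on the served users.

Condition (4) holds for every $n$ if $f$ is nondecreasing and $K\le2$. Because Theorem 2 leaves only one candidate, it also lets us test the role of Assumption 2.

**Corollary 1.** There is a duopoly with uniform $F$ and linear $S$ that satisfies Assumption 1 and has no equilibrium.

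In this example quality nearly saturates, so a small price cut can empty the rival's best classes. We turn next to ISPs of different sizes.

**Theorem 3.** Let the ISPs have arbitrary fixed capacities $C_i>0$, with shares $s_i=C_i/\sum_jC_j$. In every equilibrium:

*a)* users pay infinitely many different prices;

*b)* welfare is at least the optimum minus $\bar p\,\max_is_i$.

Under the normalization $\bar z=1$ of [1] we have $\bar p\le1$, so the loss is at most the largest share.

## V. Dynamics of Equilibrium Service Differentiation

Assumption 2 holds throughout this section.

### A. Impacts of Entry on Users

**Corollary 2.** Let $S$ be linear and let (4) hold for $n$ ISPs. Then every user is at least as well off in the equilibrium with $n$ ISPs as in the equilibrium with fewer.

A monopolist excludes low-value users however much capacity it has [1]. Finitely many competitors can remove this exclusion entirely.

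**Corollary 3.** Let $F$ be uniform and $W(z)=z^k$ with $k>1$, and take any solution in Theorem 1. If $(1-1/n)k<2$, a positive mass of users opts out. If $(1-1/n)k>2$, every user with $\theta>0$ is served.

For example, four ISPs serve everyone when $k=3$, and two suffice when $k=5$, however scarce their capacity. This separates our game from quantity competition [11], whose first-order condition $\theta-(1-\theta)/n=\mu W'(z)$ excludes the users below $1/(n+1)$.

### B. Comparison with the Social Optimum

**Corollary 4.** Let $W(z)=z^k$ with $k>1$. For every $F$ and $S$ in the model, each equilibrium given by Theorem 1 attains at least a fraction $1-k^2/n$ of the optimal welfare.

**Summary of implications:** Under the stated conditions, competition and service differentiation are compatible. Identical ISPs compete at every quality level. For power technologies, entry drives the equilibrium of Theorem 1 toward efficiency, with a guarantee that does not depend on the user distribution.

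## VI. Conclusion

We have solved the one-shot PMP game with unrestricted menus for identical ISPs, when quality is convex in the load. An equilibrium is obtained from a weighted monopoly problem, and each ISP offers a continuum of classes in it. With linear costs and an elasticity bound, it is the only pure equilibrium. We have not proved existence for unequal ISPs or uniqueness under fixed capacities, and we have not studied prior commitment to the number of classes.

## Appendix: Technical Proofs

### A. Preliminaries

**Allocations.** For $p>0$, let
$$\vartheta(p)=\sup\{\theta:P(\theta)\le p\}=F^{-1}\big(1-\nu((p,\infty))\big).$$
This is positive because $P(0+)=0$. The quotient in (1) has derivative $(P(\theta)-p)/\theta^2$, so $\vartheta(p)$ minimizes it. Hence $Z$ is concave and increasing, and
$$Z'=1/\vartheta\ \text{ a.e.},\qquad Z(p)\ge p,\qquad Z(0+)=z(0+),\qquad Z(P(\theta))=z(\theta)\ \text{ if }P(\theta)>0.\tag{5}$$

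Take two user equilibria $z$ and $\hat z$, possibly for different measures, and set $(\hat Z-Z)(0)=0$. By (1) and (5), for almost every $\theta$,
$$(\hat Z-Z)(P(\theta))\le\frac{\hat V(\theta)-V(\theta)}\theta\le(\hat Z-Z)(\hat P(\theta)).\tag{6}$$
For a zero payment this uses that the corresponding utility is zero. Applying a bounded nondecreasing function $\chi$ with $\chi(0)=0$ and integrating gives
$$\int\chi(\hat Z-Z)\,d(\hat\nu-\nu)\ge0.\tag{7}$$

**Ironing.** For continuous $J$, the function $\overline J\circ F^{-1}$ is the derivative of the convex envelope of $u\mapsto\int_0^uJ\circ F^{-1}$. We use the following standard facts (see [5], [6]).

- $\overline J$ is continuous and nondecreasing, and $J(1)\le\overline J(1)\le\max J$.
- The map $J\mapsto\overline J$ is monotone and 1-Lipschitz in the supremum norm.
- $\int_\theta^1(J-\overline J)\,dF\le0$, with equality at $\theta=0$. At an interior point where $\overline J$ is not locally constant, equality holds and $\overline J=J$.
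- Consequently, $\varphi(\overline J/\mu)$ is the unique allocation that maximizes $\int[Jz-\mu W(z)]\,dF$.

In particular, $\overline G\le\overline G(1)=1$, and $\overline{G_\omega}\ge\overline G$ whenever $\omega\ge0$.

**Margins.** For $\mu>0$ and an allocation with $\sup z<\bar z$, put
$$c(\theta)=\mu W'(z(\theta)),\quad y(p)=p-\mu W(Z(p)),\quad\rho(p)=\frac{W'(Z(p))}{W(Z(p))},\quad g(p)=p\rho(p),\quad D=\vartheta^2f(\vartheta).$$
The function $g$ is bounded on $(0,\bar p]$, by (5) and the elasticity bound. Also $y'=1-\mu W'(Z)/\vartheta$. Define
$$H(p)=\int_{(p,\infty)}\big(\mu W'(Z)-ag\big)\,d\nu=\int_{(p,\infty)}\rho(s)\Big(\frac sn-y(s)\Big)\nu(ds).$$
The first-order condition of a symmetric equilibrium will turn out to be
$$D\,y'=H\quad\text{a.e. on }(0,\bar p).\tag{8}$$

**Lemma 4.** If (8) holds, then $H\ge0$, $y$ is nondecreasing on $(0,\bar p]$, and $c(\theta)\le\theta$ whenever $P(\theta)>0$.

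*Proof.* Let $U=\{p\in(0,\bar p]:y(p)>p/n\}$. On each component of $U$, the function $H$ is nondecreasing. Since $y(0+)\le0$, the difference $y-p/n$ tends to zero at the left end of the component. So $y'>0$, and hence $H>0$, at points arbitrarily near that end. Therefore $H>0$ on $U$.

For $p_0\in(0,\bar p]\setminus U$, let $p_1=\inf(U\cap(p_0,\bar p])$, or $p_1=\bar p$ if this set is empty. Then $y\le p/n$ on $[p_0,p_1]$, so $H(p_0)\ge H(p_1)$. Moreover $H(p_1)\ge0$, by right continuity or because $H(\bar p)=0$.

Now (8) gives $y'\ge0$, that is, $\mu W'(Z(p))\le\vartheta(p)$ a.e. Let $p\uparrow P(\theta)$ and use $\vartheta(p)\le\theta$. ∎

### B. Proofs of Lemmas 1–3

*Proof of Lemma 2.* Let $z$ and $\hat z$ be any user equilibria for $m\le\hat m$, and let $A=\{\hat Z<Z\}$. With $\chi=-\mathbf 1_{(-\infty,0)}$, (7) gives $\hat\nu(A)\le\nu(A)$. But $L(\hat Z)\ge L(Z)$ on $A$, strictly wherever $L(Z)>0$. Hence $\nu(A)=0$. By (6) we get $\hat V\ge V$, and so $\hat Z\ge Z$.

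With $\chi=\mathbf 1_{(0,\infty)}$, (7) gives $\int_{\hat Z>Z}L(Z)\,dm\le\int_{\hat Z>Z}L(\hat Z)\,d\hat m$. This implies the stated inequality. ∎

*Proof of Lemma 1.* Uniqueness is the case $m=\hat m$ of the preceding proof.

Suppose first that $m$ has capacities $x_j>0$ at finitely many distinct prices $p_j$. Given populations $d_j$, assign the qualities $\min\{W^{-1}(x_j/d_j),M\}$, where $W^{-1}(\infty)=\bar z$, and let the users choose. Two options tie for at most one type, so the new populations depend continuously on the old ones. Brouwer's theorem gives a fixed point.

If $\bar z<\infty$, take $M=\bar z$. If $\bar z=\infty$ and some quality equals $M$, every type above $1/2$ obtains quality at least $M-2\max_jp_j$. Then $1-F(1/2)\le|m|\,L(M-2\max_jp_j)$, which is false for large $M$. In both cases the fixed point is a user equilibrium.

Now let $m^k\to m$ weakly, with user equilibria $z^k$. Since $\int W(z^k)\,dF\le|m^k|$, the $z^k$ are uniformly integrable and satisfy $W(z^k(\theta))\le|m^k|/(1-F(\theta))$. By Helly's theorem, a subsequence converges a.e. and in $L^1$ to an allocation $z$. Then $V^k\to V$ uniformly, $P^k\to P$ a.e., and $Z^k\to Z$ locally uniformly on $(0,\infty)$.

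Testing against continuous functions with compact support gives $\nu=L(Z)m$. By Fatou's lemma, $\int_{P=0}W(z)\,dF\le\sup_km^k((0,\varepsilon))$ for every $\varepsilon>0$, and this tends to zero with $\varepsilon$ by tightness. So $z$ is a user equilibrium for $m$. Finitely supported measures are dense, which gives existence. Uniqueness then gives continuity. ∎

*Proof of Lemma 3.* The rivals hold $am$, so after the deviation they earn
$$a\int_{z>0}P\,W(z)\,L(\hat Z(P))\,dF.$$
By (1), $\hat Z(P(\theta))\le z(\theta)+(\hat V(\theta)-V(\theta))/\theta$. Since $L$ is nonincreasing and convex,
$$W(z)\,L(\hat Z(P))\ge1-\frac{W'(z)}{W(z)}\cdot\frac{\hat V-V}\theta.$$
The rivals therefore earn at least $a\int P\,dF-\int\omega(\hat V-V)\,dF$. The industry earns $\int\hat P\,dF$, and $|\hat m_i|\ge\int W(\hat z)\,dF-a\int W(z)\,dF$. Combining these three facts,
$$\hat R_i-\mu|\hat m_i|\le\Phi(\hat z)-\Phi(z)+\frac1n\int\big[P-\mu W(z)\big]dF.$$
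The last term equals $R_i-\mu|m_i|$. ∎

### C. Proof of Theorem 1

**Step 1: Properties of any solution.** This step uses only Assumption 1. First, $z\not\equiv0$. Otherwise c) gives $\mu\le S'(0)$, so $\mu W'(0)<1\le\overline{G_\omega}(1)$, and a) gives $z(1)>0$.

Next,
$$\theta f(\theta)\big(\theta-G_\omega(\theta)\big)=\int_\theta^1\big(G_\omega(s)-s\omega(s)\big)\,dF(s),\tag{9}$$
because both sides vanish at $1$ and have the same derivative a.e.

Let $p\in(0,\bar p)$ and $\theta=\vartheta(p)$. At this interior point $z$ is positive and not locally constant. By the ironing facts, $G_\omega(\theta)=c(\theta)$ and $\int_\theta^1G_\omega\,dF=\int_\theta^1c\,dF$. Since $s\omega(s)=ag(P(s))$, identity (9) becomes (8). So Lemma 4 applies.

Suppose $z(0)>0$, and write $\{P=0\}=[0,\beta]$. Then $\overline{G_\omega}=c$ everywhere, while $\omega=0$ and $c=c(0)>0$ on $(0,\beta]$. At $\theta=0$, (9) reads $0=c(0)F(\beta)+H(0+)$, which forces $\beta=0$. Lemma 4 then gives $c(0)\le0$, a contradiction. So $z(0)=0$.

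It follows that $P>0$ wherever $z>0$. Hence $\overline G\le c\le\theta$ for the served users. In particular $c(1)=1$, and by continuity $z$ has range $[0,\varphi(1/\mu)]$.

**Step 2: A solution exists.** Choose $x_0$ with $S(x_0)>0$. Then choose $\mu_0\in(0,S(x_0)/x_0)$ so small that $z_0=\varphi(\overline G/\mu_0)$ satisfies $\int W(z_0)\,dF\ge nx_0$. Note that $z_0\le z^+:=\varphi(1/\mu_0)$.

For now, replace $W$ beyond $z^+$ by a continuously differentiable, strictly convex quadratic continuation. The new function satisfies Assumption 1 with $\bar z=\infty$, and its elasticity has a global bound $K^+$. Let $\Omega=\{\omega\in L^2[0,1]:0\le\omega\le K^+\}$, which is convex and weakly compact. The map $\omega\mapsto\overline{G_\omega}$ is continuous from the weak topology on $\Omega$ to the uniform topology.

Fix $\omega\in\Omega$. The capacity used by $\varphi(\overline{G_\omega}/\mu)$ is continuous in $\mu$ and falls from $\infty$ to $0$, strictly while it is positive. Since $\partial S$ is maximal monotone, a) and c) have a solution $(z_\omega,\mu_\omega)$. It is unique, because any solution has $z\not\equiv0$, as in Step 1.

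We claim that $\mu_\omega>\mu_0$. Otherwise $z_\omega\ge z_0$, so each ISP uses at least $x_0$, where every subgradient of $S$ exceeds $\mu_0$. Also $\mu_\omega$ is bounded above, because the capacity used tends to zero uniformly as $\mu\to\infty$. By uniqueness and the closed graph of $\partial S$, the pair $(z_\omega,\mu_\omega)\in C[0,1]\times\mathbb R$ depends continuously on $\omega$.

Define
$$T(\omega)=\{\tilde\omega\in\Omega:\ \theta\,W(z_\omega)\,\tilde\omega=a\,P_\omega\,W'(z_\omega)\ \text{ a.e.}\}.$$
This set is convex, and it is nonempty because $P_\omega\le\theta z_\omega$. The graph of $T$ is weakly closed. The Kakutani–Fan–Glicksberg theorem [17] states that a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. So some $\omega$ lies in $T(\omega)$.

This $\omega$ satisfies (2) wherever $z_\omega>0$. Reset it to zero on $\{z_\omega=0\}$. By the first form of (3), this leaves $\Phi(z_\omega)$ unchanged and raises no other value of $\Phi$. Thus $z_\omega$ is still the maximizer, and a)–c) hold for the modified $W$. By Step 1, $z_\omega\le\varphi(1/\mu_\omega)\le z^+$. Hence they also hold for the original $W$.

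**Step 3: Every solution gives an equilibrium.** By a), $z$ maximizes $\Phi$. By Lemma 3, no deviation increases $R_i-\mu|m_i|$. By c),
$$S(|\hat m_i|)-S(|m_i|)\ge\mu\big(|\hat m_i|-|m_i|\big).$$
So no deviation increases profit. ∎

### D. Proof of Theorem 2

Fix an equilibrium. Let $\nu_i=L(Z)m_i$, and let $\hat\theta=\vartheta(0+)$ be the marginal user.

**Step 1: No class makes a loss.** By Lemma 2, withdrawing the classes with $pL(Z(p))<\mu$ lowers no remaining load. So these classes have $m$-measure zero. Hence $m=W(Z)\nu$, and $\mu W(z)\le P\le\theta z$ a.e. This gives $\sup z<\bar z$ and $z(0+)=0$.

Also $m\ne0$. Otherwise $Z(p)=p$, and $p/W(p)>\mu$ for small $p$. By Lemma 1, a small class at such a price would be profitable.

**Step 2: The user equilibrium is differentiable.** Let $\psi$ be bounded and measurable. For small $\varepsilon\neq0$ of either sign, let $Z_\varepsilon$ be the schedule for $(1+\varepsilon\psi)m$, and put $\Delta_\varepsilon=(Z_\varepsilon-Z)/\varepsilon$. We show that $\Delta_\varepsilon$ has a two-sided limit.

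Taking $\chi=\operatorname{sign}$ in (7) gives
$$\int|L(Z_\varepsilon)-L(Z)|\,dm\le|\varepsilon|\,\|\psi\|_\infty\int L(Z_\varepsilon)\,dm=O(|\varepsilon|).\tag{10}$$
Let $B=1+2Z(\bar p)\|\psi\|_\infty$. Since $W(z)/z$ is increasing, the difference $(1+\varepsilon\psi)L(Z_\varepsilon)-L(Z)$ is negative at each $p\le\bar p$ where $Z_\varepsilon-Z>B|\varepsilon|$. It is positive where $Z_\varepsilon-Z<-B|\varepsilon|$. By (7), both sets are $m$-null. Then (6) and (1) give $|\Delta_\varepsilon|\le B$ everywhere.

By (10), $\vartheta_\varepsilon-\vartheta=O(|\varepsilon|)$ uniformly. So by (5) the $\Delta_\varepsilon$ are equi-Lipschitz on each $[b,\infty)$ with $b>0$, and they have locally uniform limit points. Each limit point $\Delta$ is bounded and satisfies
$$D(p)\,\Delta'(p)=\int_{(p,\infty)}(\psi-\rho\Delta)\,d\nu\ \text{ a.e.},\qquad\int\rho|\Delta|\,d\nu<\infty.\tag{11}$$
The second statement follows from (10) and Fatou's lemma. If $\hat\theta>0$, some users still opt out for small $\varepsilon$, so $Z_\varepsilon(0+)=0$. The Lipschitz bound then holds down to $0$, and $\Delta(0+)=0$.

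Let $E$ be the difference of two limit points, so that $DE'=-\int_{(p,\infty)}\rho E\,d\nu$. If $E(\bar p)=0$, Gronwall's inequality gives $E\equiv0$. Otherwise we may assume $E(\bar p)>0$. Then $E$ is nonincreasing and $E\ge E(\bar p)$ on $(0,\bar p]$, so $\hat\theta=0$. This has two incompatible consequences as $\theta\to0$.

- By (11), $\int\rho\,d\nu<\infty$. As $\rho\ge1/Z$ and all users are served, $\int_0^1d\theta/z(\theta)<\infty$. Hence $\theta/z(\theta)\le\int_0^\theta ds/z(s)\to0$.
- Near $0$ the function $-DE'$ is bounded below by a positive constant. As $E$ is bounded, $\int_0^{\bar p}dp/\vartheta^2<\infty$. By (5), $z(\theta)/\theta\le\int_0^{P(\theta)}dp/\vartheta^2\to0$.

So the limit $\Delta$ is unique.

**Step 3: The equilibrium is symmetric.** Fix $i\ne j$, and define $\psi$ by $\psi m=g\,(m_i-m_j)$. As $g$ is bounded, $m_j+\varepsilon\psi m$ and $m_i-\varepsilon\psi m$ are valid strategies for small $\varepsilon>0$.

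Put $r_\varepsilon(p)=pL(Z_\varepsilon(p))$. Then $(r_\varepsilon-r_0)/\varepsilon\to-gL(Z)\Delta$ in $L^1(m)$. Indeed, the convergence is uniform on $[b,\bar p]$, and by (10) the interval $(0,b)$ contributes $O(b)$. The two unilateral deviations therefore change the profits of $j$ and $i$ at the rates
$$-\int g\Delta\,d\nu_j+\int(r_0-\mu)\psi\,dm\qquad\text{and}\qquad\int g\Delta\,d\nu_i-\int(r_0-\mu)\psi\,dm.$$
Neither rate is positive. Adding them gives $\int\Delta\psi\,d\nu\le0$.

On the other hand, (7) with $\chi$ a truncated identity gives
$$\int\Delta_\varepsilon\psi L(Z_\varepsilon)\,dm\ge\int\Delta_\varepsilon\,\frac{L(Z)-L(Z_\varepsilon)}\varepsilon\,dm.$$
The last integrand is nonnegative, so Fatou's lemma yields $\int\Delta\psi\,d\nu\ge\int\rho\Delta^2\,d\nu$. Hence $\Delta=0$ on the support of $\nu$.

Call a component of $(0,\bar p)\setminus\operatorname{supp}\nu$ a *gap*. By (11), $\Delta$ is affine on each gap. It vanishes at both ends, because a gap can start at $0$ only if $\hat\theta>0$. So $\Delta=0$ on $(0,\bar p]$, and (11) gives $\psi\nu=0$. Therefore $m_i=m_j$.

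**Step 4: The first-order condition.** Let $\nu^*$ be the full distribution of $P$, including any atom at $0$. Let $A$ be either $\{0\}$ or a compact subset of $(0,\infty)$, with $\nu^*(A)>0$. Take $p'>0$ with $Z(p')<\bar z$, and put $\eta=\delta_{p'}-\nu^*(\cdot\mid A)$.

The payment distribution $\nu^*+\varepsilon\eta$ defines $\nu_\varepsilon$, $\vartheta_\varepsilon$ and $Z_\varepsilon(p)=\int_0^pds/\vartheta_\varepsilon(s)$. Users facing this concave schedule pay according to that distribution. Their choices are thus the user equilibrium for $W(Z_\varepsilon)\nu_\varepsilon$.

The perturbation changes $\vartheta$ only where it is bounded away from zero. So $Z_\varepsilon/Z=1+O(\varepsilon)$ uniformly. By the elasticity bound, the same holds for $W(Z_\varepsilon)/W(Z)$ on $(0,\max\{\bar p,p'\}]$. Since $a<1$, the measure $W(Z_\varepsilon)\nu_\varepsilon-am$ is a valid strategy for small $\varepsilon>0$. Its profit is
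$$\int\big[p-\mu W(Z_\varepsilon)\big]d\nu_\varepsilon-a\int\big[pL(Z_\varepsilon)-\mu\big]dm.$$
The derivative of $Z_\varepsilon(p)$ at $\varepsilon=0$ is $\dot Z(p)=\int_0^p\eta((s,\infty))\,ds/D(s)$. With $y(0)=0$, Fubini's theorem shows that the derivative of the profit is
$$\int y\,d\eta-\int\big(\mu W'(Z)-ag\big)\dot Z\,d\nu=\int\Gamma\,d\eta,\qquad\text{where }\Gamma'=y'-H/D.$$
This cannot be positive. Hence every positive point of $\operatorname{supp}\nu$ maximizes $\Gamma$ over $\{Z<\bar z\}$, and so does $0$ if $\hat\theta>0$.

On a gap, $\vartheta$ and $H$ are constant, so $\Gamma$ is strictly concave and its two ends cannot both be maximizers. There are therefore no gaps. Consequently $P$ and $z$ are continuous, $\Gamma$ is constant on $(0,\bar p]$, and (8) holds.

Beyond $\bar p$ we have $\Gamma'=1-\mu W'(Z)$, so $c(1)\ge1$. Lemma 4 gives $c(1)=1$. This proves a).

**Step 5: Uniqueness.** Assume (4). This step uses only (8), the continuity of $z$, and the values $z(0)=0$ and $c(1)=1$. On the served users, define $\omega$ by (2) and put
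$$\zeta(\theta)=\theta f(\theta)\big(\theta-c(\theta)\big)-\int_\theta^1\big(c(s)-s\omega(s)\big)dF(s).$$
By (8) and continuity, $\zeta$ vanishes at $\vartheta(p-)$ and $\vartheta(p)$ for every $p\in(0,\bar p)$.

Suppose $z$ is a positive constant on a maximal nondegenerate interval. This interval does not reach $1$, since $c\le\theta$ and $c(1)=1$. So $\zeta$ vanishes at both of its ends. Inside it, however,
$$\zeta'=\theta f\,\big[2+(\theta-c)f'/f-\omega\big]>0,$$
by (4), $0\le\theta-c\le\theta$ and $\omega\le aK$. This is a contradiction.

Hence $z$ is strictly increasing and $\zeta\equiv0$ on $(\hat\theta,1]$. It follows that $c$ is continuously differentiable there, with
$$c'=2+(\theta-c)f'/f-\omega.\tag{12}$$

If $a=0$, this linear equation and $c(1)=1$ determine $z$. Otherwise, let $z_1$ and $z_2$ be two such allocations, with parameters $a_1\le a_2$ and $a_2>0$. Suppose $V_1-V_2$ has a positive maximum at $\theta_0$. Then $z_1(\theta_0)=z_2(\theta_0)>0$, either by the first-order condition or because $\theta_0=1$.

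So $P_1<P_2$ and $\omega_1<\omega_2$ at $\theta_0$, and (12) gives $c_1'>c_2'$ there. Thus $z_1<z_2$ just to the left of $\theta_0$, which contradicts maximality. Therefore
$$V_1\le V_2.\tag{13}$$
Taking $a_1=a_2$ proves uniqueness. Theorem 1 gives existence under Assumption 2. ∎

### E. Proof of Theorem 3

*a)* Some price is paid, since otherwise a small class priced below $\bar z$ would be profitable. Suppose only finitely many are paid. Let the lowest be $p_1$, with quality $z_1$ and lowest type $\theta_1$, so that $p_1=\theta_1z_1$. Let ISP $i$ have capacity at $p_1$.

Give the quality $z_1/2$ to the types in $(\theta_1-\varepsilon,\theta_1+\varepsilon)$. They then pay $(\theta_1-\varepsilon)z_1/2$, and nothing changes for the other types. Since $V$ does not fall, empty classes stay empty. For small $\varepsilon$, ISP $i$ can implement this allocation alone by moving capacity from $p_1$ to the new price. Its revenue changes by $o(\varepsilon)$, and it frees the capacity
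$$\varepsilon f(\theta_1)\big[W(z_1)-2W(z_1/2)\big]+o(\varepsilon).$$
The bracket is positive by strict convexity.

Let it offer the freed capacity at a fixed price $p^+>\bar p$ with $Z(p^+)<\bar z$. By Lemma 1, this class attracts a mass $d$ of users that is at least a positive constant times $\varepsilon$. By Lemma 2, the other classes lose revenue at most $\bar p\,d$. The net gain is at least $(p^+-\bar p)d-o(\varepsilon)>0$, a contradiction.

*b)* We may assume $\bar p<\infty$. Let $z^\circ$ be any feasible assignment of qualities. Put $\tau(x)=\max_\theta(\theta x-V(\theta))\ge0$, so that $Z(\tau(x))=x$ whenever $\tau(x)>0$. Let $m^\circ$ place the capacity $W(z^\circ)\,dF$ at the price $\tau(z^\circ(\theta))$ when that price is positive. Then
$$|m^\circ|\le\sum_jC_j,\qquad\int L(Z)\,dm^\circ\le1,\qquad\int pL(Z)\,dm^\circ\ge\int(\theta z^\circ-V)\,dF.$$

Let $Z_\varepsilon$ be the schedule for $m+\varepsilon m^\circ$, and put $\ell_i=\int p\,(L(Z)-L(Z_\varepsilon))\,dm_i$. By Lemma 2, $\ell_i\ge0$ and $\sum_i\ell_i\le\varepsilon\bar p$.

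ISP $i$ may deviate to $(1-\varepsilon/s_i)m_i+\varepsilon m^\circ$. By Lemma 2, all loads are then at least $L(Z_\varepsilon)$. Since this deviation is not profitable,
$$\varepsilon\int pL(Z_\varepsilon)\,dm^\circ\le\varepsilon R_i/s_i+\ell_i.$$
Multiply by $s_i/\varepsilon$, sum over $i$, and let $\varepsilon\to0$ using Lemma 1 and Fatou's lemma. This gives
$$\int\theta z^\circ\,dF\le\int V\,dF+\sum_iR_i+\bar p\max_is_i.$$
The first two terms on the right add up to the equilibrium welfare. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* Take $n=2$ and $\mu=1/2$. Let $W_\delta$ satisfy Assumption 1 with $\bar z=1+\delta$, and let it equal $z^2$ on $[0,1]$. Then $\varphi(1/\mu)=1$, $K=2$, and (4) holds. Step 5 of the proof of Theorem 2 involves $W$ only on $[0,1]$. So the only candidate is the equilibrium for $W(z)=z^2$.

In that equilibrium, (12) shows that $\nu$ has a density bounded above and away from zero near $\bar p$. Also $y(\bar p)>0$, since otherwise $y\equiv0$ and $H>0$, contrary to (8).

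Under $W(z)=z^2$, apply the deviation of Step 4 of that proof, with $A\subset(0,p')$ and $p'<\bar p$. It changes profit by $o(\varepsilon)$, because $\Gamma$ is constant. It raises $Z$ on $[p',\infty)$ by an amount of exact order $\varepsilon$. Let $Z_\varepsilon(p_\varepsilon)=1$. The users who pay more than $p_\varepsilon$ then have mass of exact order $\varepsilon$.

Consider instead the outcome in which the deviator serves all these users at price $p_\varepsilon$ and quality $1$. Its margin on those it already served changes by $O(\varepsilon^2)$ in total. It takes over the other half at the margin $y(\bar p)+O(\varepsilon)$. For a fixed small $\varepsilon$, this outcome yields a positive gain that does not depend on $\delta$.

The schedule of this outcome is $1+p-p_\varepsilon$ for $p>p_\varepsilon$. Under $W_\delta$ it is therefore the user equilibrium once the rival's capacity in $(p_\varepsilon,p_\varepsilon+\delta)$ is deleted. That capacity is $O(\delta)$. By Lemma 2 its load is at most $1$ when restored, and restoring it costs the deviator $O(\delta)$. So the deviation is profitable for small $\delta$. ∎

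*Proof of Corollary 2.* Condition (4) also holds for fewer ISPs, so the claim is (13). ∎

*Proof of Corollary 3.* Let $ak>2$, and suppose $\hat\theta=\max\{\theta:z(\theta)=0\}>0$. For $\theta>\hat\theta$ we have $V\le(\theta-\hat\theta)z$. So $\omega=ak(1-V/(\theta z))\to ak$ as $\theta\downarrow\hat\theta$. Hence $G_\omega'=2-\omega<0$ on some interval $(\hat\theta,\hat\theta+\delta)$.

On that interval $\overline{G_\omega}$ is continuous, nondecreasing and nonconstant. So it takes different values at two points where it is not locally constant. At both points it equals $G_\omega$, a contradiction.

Now let $ak<2$, and suppose every $\theta>0$ is served. Condition (4) holds, so Step 5 of the proof of Theorem 2 gives $\zeta\equiv0$ on $(0,1]$. Subtracting the limit of this identity at $0$, we obtain
$$\theta\big(\theta-c(\theta)\big)=\int_0^\theta\frac k{z(s)}\Big(y(P(s))-\frac{P(s)}n\Big)ds.$$
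Let $M=\sup_\theta(1-c(\theta)/\theta)\in[0,1]$. Since $y'\le M$, we have $y(P)\le MP$. The left side is nonnegative, so $M\ge1/n$.

Using $P(s)\le sz(s)$, we get $M\le\frac k2(M-\frac1n)$. Thus $k/n\le(k-2)M$, which forces $k>2$ and $k/n\le k-2$. This says $ak\ge2$, a contradiction. ∎

*Proof of Corollary 4.* Let $\Lambda(\hat z)=\int[\theta\hat z-\mu W(\hat z)]\,dF$. Its pointwise maximizer is $z^\circ(\theta)=(\theta/(\mu k))^{1/(k-1)}$, and $\Lambda(z^\circ)=(1-1/k)\int\theta z^\circ\,dF$. By Theorem 1, $z\le z^\circ$.

Put $Q=f\cdot(\theta-G_\omega)$, so that $\Phi(\hat z)=\Lambda(\hat z)-\int_0^1Q\hat z\,d\theta$. Lemma 4 gives $\mu W(z)\le P$. Hence for served users
$$c-\theta\omega=\frac kz\big(\mu W(z)-aP\big)\le\frac{k\theta}n,$$
while $c=\omega=0$ for the others. By (9), the ironing facts and $\overline{G_\omega}\le c$,
$$\theta Q(\theta)\le\frac kn\int_\theta^1s\,dF(s).$$
Since $\Phi(z)\ge\Phi(z^\circ)$ and $\int_0^sz^\circ(\theta)\,d\theta/\theta=(k-1)z^\circ(s)$, it follows that
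$$\Lambda(z^\circ)-\Lambda(z)\le\int_0^1Q\,(z^\circ-z)\,d\theta\le\frac{k(k-1)}n\int sz^\circ(s)\,dF(s)=\frac{k^2}n\Lambda(z^\circ).$$

Finally, let $\sigma=\max_x(\mu x-S(x))\ge0$. By the capacity equation, the equilibrium welfare is $\Lambda(z)+n\sigma$. The optimal welfare is at most $\Lambda(z^\circ)+n\sigma$. The claim follows. ∎
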